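# Arithmetic Hardness in Few Variables Implies Boolean Formula Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boolean circuit lower bounds are known to imply arithmetic ones. We prove implications in the opposite direction, for integers and for polynomials in a constant number of variables. Writing $\mathsf{NC}^1$ for the languages with polynomial-size Boolean formulas, we show that:

1. If some explicit sequence of $n$-bit integers, or of degree-$n$ univariate polynomials over $\mathbb{Q}$ or $\mathbb{F}_p$, cannot be computed with $\mathrm{polylog}(n)$ arithmetic operations, then $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$. In particular, this separation follows from the hardness of $n!$. It also follows from the $\tau$-conjecture.
2. A deterministic polynomial-time exact learner for arithmetic formulas in a fixed positive characteristic implies that $\mathsf{P}$ does not have Boolean formulas of any fixed polynomial size.
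3. A superpolynomial lower bound for refuting CNFs in the Ideal Proof System over $\mathbb{F}_p$, with no degree restriction, implies $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$.
4. A nondeterministic subexponential-time identity test for circuits of unrestricted degree, over $\mathbb{Z}$ or $\mathbb{F}_p$, implies $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$.

## 1 Introduction

Volkovich [Vol15] showed that exact learners for arithmetic circuits yield explicit hard polynomials, and asked what else such learners imply. A hard polynomial is usually regarded as weaker than a hard Boolean function. An arithmetic circuit has to reproduce a formal object, whereas a Boolean formula only has to be correct on the cube. We show that, with few variables, small Boolean formulas can be assembled into a small arithmetic circuit for the formal object. Several algebraic goals, learning among them, therefore entail Boolean lower bounds.

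### 1.1 Arithmetic Circuits

An arithmetic circuit computes a polynomial from variables and constants using $+,-,\times$. Its *size* is its number of nodes. It is *constant-free* if its only constants are $0$ and $1$. We write $\tau(a)$ for the least size of a constant-free circuit of fan-in two that computes the integer or polynomial $a$. An arithmetic *formula* is a circuit whose graph is a tree. In formulas, sums and products may have unbounded fan-in.

A family $(a_z)$ indexed by binary strings is *explicit* if $a_z$ can be written out in full in time $2^{\mathrm{poly}(|z|)}$. Taking $z$ to be $n$ in binary, this covers every sequence $(a_n)$ computable in time $\mathrm{poly}(n)$. Throughout, $p$ is a fixed prime.

### 1.2 Boolean Formulas

Boolean formulas use binary AND and OR gates and negations. Their *size* is the number of leaves. The class $\mathsf{NC}^1$ is always non-uniform: it consists of the languages with formulas of polynomial size. The classical lower bound for a language in $\mathsf{P}$ is $n^{3-o(1)}$ [Hås98].

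### 1.3 Exact Learning

We use Angluin's model [Ang88] in characteristic $p$. A deterministic learner is given a finite field $K$ of characteristic $p$, a number of variables $k$ and a size bound $s$. The target is a polynomial computed by a formula of size at most $s$ over $K$, from a class $\mathcal{C}$.

A *membership query* returns the value of the target at a point, which may lie in an extension field chosen by the learner. An *equivalence query* submits a hypothesis, and returns a counterexample if the hypothesis is wrong. Hypotheses may have any form that can be evaluated in polynomial time.

We call $\mathcal{C}$ *exactly learnable* if some learner finds a correct hypothesis in time $\mathrm{poly}(k,s,|K|)$ whenever the individual degrees of the target are below $|K|$. Such a learner does not directly give a Boolean learner, since a Boolean teacher cannot answer queries outside the cube.

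### 1.4 Polynomial Identity Testing

Polynomial identity testing (PIT) asks whether a given circuit computes zero. Over $\mathbb{Z}$ or $\mathbb{F}_p$, the input is a constant-free circuit of unrestricted degree. A *black-box* PIT algorithm for $\mathcal{C}$ in characteristic $p$ is given $K,k,s$. It outputs points, over extensions of $K$, on which no nonzero polynomial of size at most $s$ in $\mathcal{C}$ vanishes identically. We write $\mathsf{NSUBEXP}=\bigcap_{\varepsilon>0}\mathsf{NTIME}(2^{n^\varepsilon})$.

### 1.5 Factorials and the $\tau$-Conjecture

A sequence of integers $(a_n)$ is *hard* if $\tau(a_n)$ is not bounded by a polynomial in $\log n$. The factorials are conjectured to be hard. The *$\tau$-conjecture* of Shub & Smale [SS95] states that a nonzero $f\in\mathbb{Z}[X]$ has at most $(1+\tau(f))^{O(1)}$ distinct integer roots.

### 1.6 The Ideal Proof System

A CNF is encoded by the axioms $x_i^2-x_i$ together with one polynomial for each clause. For example, $x_1\vee\neg x_2$ becomes $(1-x_1)x_2$. A refutation in the Ideal Proof System (IPS) of Grochow & Pitassi [GP18] is a circuit $C(\bar x,\bar y)$ that computes $0$ when $\bar y=\bar 0$, and computes $1$ when the axioms are substituted for $\bar y$. We measure its size and do not restrict its degree.

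### 1.7 Our Results

Our main result says that a Boolean collapse makes all explicit integers and univariate polynomials easy.

**Theorem 1.** *Suppose that $\mathsf{NEXP}\subseteq\mathsf{NC}^1$.*

1. *Every explicit family $(a_z)$ in $\mathbb{Z}$ or in $\mathbb{F}_p[X]$ satisfies $\tau(a_z)\le\mathrm{poly}(|z|)$.*
2. *For every explicit family $(f_z)$ in $\mathbb{Z}[X]$ there are nonzero integers $c_z$ with $\tau(c_zf_z)\le\mathrm{poly}(|z|)$. Consequently, every explicit family in $\mathbb{Q}[X]$ has circuits of size $\mathrm{poly}(|z|)$ with rational constants.*

Applying the two parts to $n!$ and to $\prod_{i=1}^n(X-i)$ gives the following.

**Corollary 2.** *If the factorials are hard, or if the $\tau$-conjecture holds, then $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$.*

The circuits in Theorem 1 can have degree exponential in their size. For learning we need a version for arithmetic formulas. Let $K_d$ be the smallest field of characteristic $p$ with at least $d$ elements.

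**Theorem 3.** *Fix $k\geq 2$. Let $P_d\in K_d[x_1,\dots,x_k]$ have individual degrees below $d$ and coefficients computable in time $\mathrm{poly}(d)$. Suppose that, for infinitely many $d$, $P_d$ has no arithmetic formula of size at most $d^5$ over $K_d$. Then:*

1. *For every $c$, some language in $\mathsf{P}$ has no Boolean formulas of size $O(n^c)$. In particular, $\mathsf{EXP}\not\subseteq\mathsf{NC}^1$.*
2. *For some $\varepsilon>0$, some language in $\mathsf{E}^{\mathsf{NP}}$ requires Boolean formulas of size $2^{\varepsilon n}$ for infinitely many $n$.*

Combined with the diagonalization of [Vol15], this gives Boolean consequences of arithmetic learning.

**Theorem 4.** *Suppose that arithmetic formulas in characteristic $p$ are exactly learnable, or have a deterministic polynomial-time black-box PIT algorithm. Then both conclusions of Theorem 3 hold. If the same assumption is made only for depth-$\Delta$ formulas, for every constant $\Delta$, then $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$.*

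In the last statement, the exponent of the running time may depend on $\Delta$. Our remaining two results are applications of Theorem 1.

**Theorem 5.** *If some family of unsatisfiable CNFs has no polynomial-size IPS refutations over $\mathbb{F}_p$, then $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$.*

**Theorem 6.** *If PIT for circuits of unrestricted degree, over $\mathbb{Z}$ or over $\mathbb{F}_p$, is in $\mathsf{NSUBEXP}$, then $\mathsf{NEXP}\not\subseteq\mathsf{NC}^1$.*

### 1.8 Techniques

#### 1.8.1 From Boolean Formulas to Integers

Let $A$ be an integer with $s$ bits. Choose a product $Z$ of small primes that has about $s/(8D)$ bits. The residues of $A$ modulo these primes form a truth table, and we suppose that it has Boolean formulas of size $D$.

By Chinese remaindering, there are integers $u_0,u_1,\dots$ whose residues modulo the $e$-th prime are the bits of $e$. Evaluating the arithmetized formulas at the $u_i$ gives an integer $G\equiv A\pmod Z$. This $G$ is far from reduced, as it may be about $D$ times longer than $Z$. However, it still has at most $s$ bits. Hence
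$$A=G+Z\cdot A',$$
where the length of $A'$ is at most $(1-\Omega(1/D))s$. After $O(D\log s)$ such steps, little is left.

Two issues remain. First, we need circuits for $Z$ and the $u_i$. These numbers are short, so we process them alongside $A'$ at an additive cost. Second, $A'$ depends on the formulas that were chosen, so it need not be explicit. An easy witness lemma lets us keep the same bound $D$ in all steps.

#### 1.8.2 From Exact Learning to Boolean Lower Bounds

For polynomials in $k$ variables, we replace the primes by the points of a grid, which we cut into boxes. Treating all the boxes at once shrinks a degree by a factor of $d^{1/k}$, so a constant number of rounds suffices. Then no easy witness lemma is needed, and the hard language can be taken in $\mathsf{P}$.

### 1.9 Related Work

Bürgisser [Bür00] showed that $\mathsf{VP}=\mathsf{VNP}$ implies a Boolean collapse over finite fields, and, under the Generalized Riemann Hypothesis, in characteristic zero. Proofs of $\mathsf{VP}\ne\mathsf{VNP}$ have recently been announced; see the account in [ADGS26], which notes that the converse implication remains open. We do not use those proofs. Forbes et al. [FKS16] connect Boolean complexity to *functional* lower bounds, which must hold for all polynomials with prescribed values on the cube. Our hypotheses concern a single formal polynomial.

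Koiran [Koi04] showed that hardness of $n!$ implies a lower bound for the permanent or $\mathsf{P}\ne\mathsf{PSPACE}$. Bürgisser [Bür09] showed that each hypothesis of Corollary 2 implies a superpolynomial constant-free lower bound for the permanent. Similarly, IPS lower bounds for CNFs imply $\mathsf{VP}\ne\mathsf{VNP}$ [GP18]. We are not aware of earlier Boolean circuit lower bounds derived from these hypotheses alone.

Exact learners for Boolean classes imply Boolean lower bounds [FK09, KKO13], and exact learners for arithmetic classes imply arithmetic lower bounds [FK09, Vol15]. Theorem 4 passes from the second setting to the first.

Under the hypothesis of Theorem 6 over $\mathbb{Z}$, Kabanets & Impagliazzo [KI04] proved that $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent is hard. Chukhin et al. [CGGM26] give finite-field, fine-grained and unconditional versions of this disjunction. Theorem 6 has no arithmetic alternative, although its Boolean bound is for formulas only. Williams [Wil16] derived Boolean depth lower bounds for $\mathsf{E}^{\mathsf{NP}}$ from a subquadratic univariate identity test.

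Interpolating the bits of a point by univariate polynomials is a device from [BFLS91], also used in [Wil16]. Building a hard truth table out of a failed attempt at compression is a theme of [Kor21]. The encoding in Section 5.2 is a variant of Plaisted's [Pla84].

### 1.10 Organization

Section 2 sets up the Boolean tools. Section 3 proves Theorem 1. Section 4 proves Theorems 3 and 4, and Section 5 proves Theorems 5 and 6. Section 6 discusses limitations and open questions.

## 2 Preliminaries

Logarithms are in base 2. For an integer polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

### 2.1 Arithmetization

Given a Boolean formula $\Phi$, rewrite it using AND and NOT only, with no double negations. Replace AND by multiplication and NOT by $y\mapsto1-y$. The resulting arithmetic formula $\tilde\Phi$ agrees with $\Phi$ on 0/1 inputs over every commutative ring.

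**Fact 2.1.** *If $\Phi$ has size $D$, then $\tilde\Phi$ has size at most $10D$ and degree at most $D$. If its inputs are integer polynomials of norm at most $U$, where $U\ge1$, then its output has norm at most $(4U)^D/2$.*

*Proof.* The size and degree bounds are immediate. A leaf, negated or not, has norm at most $2U$. By induction, a product with $D$ leaves has norm at most $(4U)^D/4$, and a negation adds at most $1$. $\square$

### 2.2 Easy Witnesses

**Lemma 2.2** ([IKW02]; see [Wil13]). *Suppose that $\mathsf{NEXP}\subseteq\mathsf{P/poly}$, and let $V(x,w)$ be a verifier running in time $2^{\mathrm{poly}(|x|)}$. Then every $x$ that has a witness has one that is the truth table of a circuit of size $\mathrm{poly}(|x|)$.*

If $\mathsf{NEXP}\subseteq\mathsf{NC}^1$, then "circuit" can be replaced by "formula". Indeed, circuit evaluation then has polynomial-size formulas, into which the witness circuit can be hard-wired.

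We need a version in which later truth tables depend on the formulas found for earlier ones.

**Definition 2.3.** A *compression procedure* is a deterministic algorithm with input $(z,D)$, where $D\le2^{|z|}$. It may make *requests*, each of which is a truth table. A *legal answer* is a Boolean formula of size at most $D$ for that table. The running time must be at most $2^{\mathrm{poly}(|z|)}$, for a single polynomial that works for all $D$ and all legal answers. A run is *complete* if every request gets a legal answer and the algorithm halts.

**Lemma 2.4.** *Suppose that $\mathsf{NEXP}\subseteq\mathsf{NC}^1$. For every compression procedure there is an integer $c\geq1$ such that, for all sufficiently long $z$, the procedure has a complete run on $(z,|z|^c)$.*

*Proof.* Define a verifier with input $(z,D,j)$, where $j$ is at most the time bound of the procedure and the numbers are in binary. This input has length $\mathrm{poly}(|z|)$. A witness has two halves, each padded with zeros to the same power of two. The first half is a table $T$, and the second lists $j-1$ formulas. The verifier accepts if the formulas are legal answers to the first $j-1$ requests and the $j$-th request is then $T$.

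By Lemma 2.2, if there is a witness, then there is one computed by a formula of size at most $|z|^c$. The constant $c$ does not depend on $D$ or $j$. Fixing leading input bits gives a formula of at most that size for the table $T$ of this witness.

Set $D=|z|^c$ and suppose that no run is complete. Let $j$ be the largest index such that some sequence of legal answers leads to a $j$-th request. Then $(z,D,j)$ has a witness, and hence an easy witness. The easy witness provides $j-1$ legal answers and a legal answer to the next request. This run is not complete, so it makes a $(j+1)$-st request, contradicting the choice of $j$. $\square$

## 3 From Boolean Formulas to Arithmetic Circuits

This section proves Theorem 1. Its two lemmas are unconditional, and the collapse is used only at the end.

### 3.1 Integers and Polynomials over $\mathbb{F}_p$

Let $R$ be $\mathbb{Z}$ or $\mathbb{F}_p[X]$. The *length* $\mathrm{len}(a)$ of a nonzero $a\in R$ is $\log|a|$ or $\deg a$, respectively, and $\mathrm{len}(0)=0$. For an integer $\sigma\geq1$, define the set of *digits* by
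$$\Gamma_\sigma=\{\pm2^i:0\le i\le\sigma\}\qquad\text{or}\qquad\Gamma_\sigma=\{cX^i:c\in\mathbb{F}_p^*,\ 0\le i\le\sigma\}.$$
Every element of length at most $\sigma$ is a sum of distinct digits. There are $O(\sigma)$ digits, and each has a constant-free circuit of size $O(\sigma)$.

List the positive primes, or the monic irreducible polynomials, as $\pi_0,\pi_1,\dots$ in order of length. For an integer $t\ge2$, let $Z_t$ be the shortest initial product of this list that has length at least $t$. It has at most $t$ factors. By the standard estimates for counting primes, each factor has length $O(\log t)$. By Euclid's argument, the last factor has length at most $t$. Thus
$$t\le\mathrm{len}(Z_t)\le2t.$$
For $0\le i<\lceil\log t\rceil$, let $u_{t,i}$ be the reduced residue modulo $Z_t$ such that
$$u_{t,i}\equiv(\text{the $i$-th bit of }e)\pmod{\pi_e}\qquad\text{for every }\pi_e\mid Z_t.$$
These elements have length at most $2t$. We denote their tuple by $\bar u_t$.

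The algorithm handles a whole table of elements at once, which is needed in Section 3.2. A single element is a table with no variables.

> **Algorithm 1: Arithmetic Circuit from Boolean Formulas**
>
> **Input:** integers $D,s$ and a table $A_0:\{0,1\}^m\to R$ with entries of length at most $s$.
>
> 1. Set $\mathcal{L}\leftarrow(A_0)$.
> 2. While $s\ge32D$:
>    - (a) Set $t\leftarrow\lfloor s/(8D)\rfloor$. Let $\sigma=O(\log t)$ be an integer bound on the lengths of the prime factors of $Z_t$.
>    - (b) For each $A\in\mathcal{L}$, expand the residues of its entries into digits. Request formulas $\Phi_{A,\gamma}$ such that $A(\bar y)\equiv\sum_{\gamma\in\Gamma_\sigma}\gamma\,\Phi_{A,\gamma}(\bar y,e)\pmod{\pi_e}$ for all $\bar y$ and all $\pi_e\mid Z_t$. The requested tables are zero for unused $e$.
>    - (c) Set $G_A(\bar y)\leftarrow\sum_{\gamma\in\Gamma_\sigma}\gamma\,\tilde\Phi_{A,\gamma}(\bar y,\bar u_t)$, and form the table $A'\leftarrow(A-G_A)/Z_t$.
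>    - (d) Replace each $A\in\mathcal{L}$ by $A'$. Append $Z_t$ and each $u_{t,i}$ to $\mathcal{L}$.
>    - (e) Set $s\leftarrow s+1-\lfloor\mathrm{len}(Z_t)\rfloor$.
> 3. For each $A\in\mathcal{L}$, request formulas such that $A(\bar y)=\sum_{\gamma\in\Gamma_s}\gamma\,\Phi_{A,\gamma}(\bar y)$. Set $C_A\leftarrow\sum_{\gamma\in\Gamma_s}\gamma\,\tilde\Phi_{A,\gamma}$.
> 4. Go through the iterations backwards, setting $C_A\leftarrow G_A+Z_t\cdot C_{A'}$. Take $Z_t$ and $\bar u_t$ from the gates already built for them.
> 5. Output $C_{A_0}$.

**Lemma 3.1.** *There is a constant $D_0\geq2$, depending only on $R$, such that the following holds for $D\ge D_0$ and $s\ge2$. Given legal answers of size at most $D$, Algorithm 1 runs in time $\mathrm{poly}(2^m,s,D)$. It outputs a constant-free circuit of size $\mathrm{poly}(D,\log s)$ for a polynomial $C\in R[\bar y]$ such that:*

1. *$C$ agrees with $A_0$ on $\{0,1\}^m$;*
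2. *$C$ has degree at most $D$ in $\bar y$;*
3. *if $R=\mathbb{Z}$, then $\|C\|\le2^{s+O(D\log s)}$.*

*Proof.* We show that all entries of the tables in $\mathcal{L}$ have length at most the current value of $s$. Consider one iteration, and let $s'$ be the value assigned in Step (e).

Modulo $\pi_e$, the tuple $\bar u_t$ is the binary expansion of $e$. Hence $G_A(\bar y)\equiv A(\bar y)\pmod{\pi_e}$ for Boolean $\bar y$. This holds for every prime factor of $Z_t$, so the division in Step (c) is exact.

Over $\mathbb{Z}$, Fact 2.1 gives
$$\|G_A\|\le2^{\sigma+2}\cdot2^{D(2t+2)}\le2^{O(\log s)+s/4+s/16}\le2^s,$$
where the last step uses $s\ge32D_0$. Over $\mathbb{F}_p[X]$, the degree of $G_A$ in $X$ is at most $\sigma+2tD\le s$. In both cases the entries of $A'$ have length at most $s+1-\mathrm{len}(Z_t)\le s'$. The appended elements have length at most $2t\le s-2t\le s'$. This proves the invariant.

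Since $s\ge32D$,
$$s'\le s+2-\frac{s}{8D}\le\Big(1-\frac1{16D}\Big)s.$$
In terms of the initial $s$, there are therefore $J=O(D\log s)$ iterations, and each adds $O(\log s)$ tables. The time bound follows.

In Step 4, backward induction shows that $C_A$ agrees with $A$ on Boolean inputs. A table with no variables gets a circuit that does not involve $\bar y$. Thus the gates for $Z_t$ and $\bar u_t$ compute these elements exactly, and every $C_A$ has degree at most $D$ in $\bar y$. Gates are shared, so each table contributes $\mathrm{poly}(D,\log s)$ new gates per iteration. This gives the size bound.

For item 3, the polynomials of Step 3 have norm at most $2^{s+2+2D}$, for the final value of $s$. If $\|C_{A'}\|\le2^{s'+E}$ with $E\geq0$, then
$$\|C_A\|\le2^s+2^{\mathrm{len}(Z_t)+s'+E}\le2^{s+E+3}.$$
Hence $\|C\|\le2^{s+2+2D+3J}$ for the initial $s$. $\square$

### 3.2 Polynomials over $\mathbb{Z}$

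We repeat the construction with the linear polynomials $X-e$ in the role of the primes. The residues are now long integers, and Lemma 3.1 takes care of them.

**Lemma 3.2.** *Let $D\ge D_0$ and $n,h\ge2$. There is an algorithm that is given $f_0\in\mathbb{Z}[X]$ with $\deg f_0<n$ and $\|f_0\|\le2^h$, and makes requests with size bound $D$. Given legal answers, it runs in time $\mathrm{poly}(n,h,D)$. It outputs a constant-free circuit of size $\mathrm{poly}(D,\log n,\log h)$ for $cf_0$, where $c$ is a nonzero integer.*

*Proof.* We keep a list of polynomials in $\mathbb{Q}[X]$ of degree below $s$. Initially the list is $(f_0)$ and $s=n$.

While $s\ge4D$, let $t=\lfloor s/(2D)\rfloor$ and $Z=\prod_{e=0}^{t-1}(X-e)$. For $i<\lceil\log t\rceil$, let $u_i$ be the polynomial of degree below $t$ whose value at each $e\in\{0,\dots,t-1\}$ is the $i$-th bit of $e$.

For each $f$ in the list, let $\delta$ be the least positive integer with $\delta f\in\mathbb{Z}[X]$. Apply Lemma 3.1 to the table $e\mapsto\delta f(e)$ for $e<t$, padded with zeros. Call the resulting polynomial $C_f$, and set
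$$G_f=C_f(\bar u)/\delta,\qquad f'=(f-G_f)/Z.$$
The polynomial $G_f$ agrees with $f$ at the roots of $Z$ and has degree at most $D(t-1)<s$. So $f'$ is a polynomial of degree below $s-t$. Replace each $f$ by $f'$, append $Z$ and the $u_i$, and replace $s$ by $s-t$. The appended polynomials have degree at most $t<s-t$. As $t\ge s/(4D)$, there are $O(D\log n)$ iterations.

Next we bound the coefficients. Put $H(f)=\log\max(\delta,\|\delta f\|)$. By Lagrange's formula, $t!\,u_i$ is an integer polynomial of norm $2^{O(t\log t)}$. Hence the appended polynomials have $H=O(n\log n)$.

The table for $f$ has entries of length at most $H(f)+n\log n$. Since $Dt\le n$, the polynomial $(t!)^DC_f(\bar u)$ has integer coefficients and norm at most $\|C_f\|\cdot2^{O(n\log n)}$.

An exact division of an integer polynomial $\sum_{i<n} a_iX^i$ by $X-e$ has an integer quotient, and increases the norm by a factor of at most $n$. This is clear for $e=0$. For $e\ge1$, it holds because the $j$-th coefficient of the quotient is $-\sum_{i\le j}a_ie^{i-j-1}$. Together with item 3 of Lemma 3.1, we obtain
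$$H(f')\le H(f)+O\big(n\log n+D\log(H(f)+n)\big).$$
Over $O(D\log n)$ iterations, $H$ therefore stays at most $\mathrm{poly}(n,h,D)$. This gives the time bound.

When $s<4D$, compute each polynomial in the list directly from its coefficients. Then go backwards using $f=G_f+Zf'$ and sharing gates. This gives a circuit over $\mathbb{Q}$ for $f_0$ of size $\mathrm{poly}(D,\log n,\log h)$.

The numerators and denominators of its constants have length $\mathrm{poly}(n,h,D)$. Apply Lemma 3.1 to each of them. Finally, represent every gate as an integer polynomial divided by a nonzero integer, using the usual rules for fractions. This costs a constant factor in size, and the numerator at the output gate is $cf_0$ with $c\ne0$. $\square$

*Proof of Theorem 1.* On input $(z,D)$, halt if $D<D_0$. Otherwise compute $a_z$ and run Algorithm 1 with $m=0$, or compute $f_z$ and run the algorithm of Lemma 3.2. All the parameters $s,n,h,D$ are at most $2^{\mathrm{poly}(|z|)}$, so this is a compression procedure. By Lemma 2.4, it has a complete run with $D=|z|^c$ for all sufficiently long $z$. That run outputs a circuit of size $\mathrm{poly}(|z|)$. For a family in $\mathbb{Q}[X]$, clear denominators first and multiply by a rational constant at the end. $\square$

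## 4 From Learning to Boolean Lower Bounds

This section proves Theorems 3 and 4. The number of variables $k\ge2$ is a constant, on which the $O(\cdot)$ notation may depend. We write $K=K_d$ and $w=\lceil d^{1/k}\rceil$. For $H\subseteq K$, let $Z_H(x)=\prod_{a\in H}(x-a)$.

### 4.1 A Decomposition with Constantly Many Requests

In the next lemma, a request is answered by an *arithmetic* formula of size at most $w$ that agrees with the requested table on Boolean inputs.

**Lemma 4.1.** *There is a $\mathrm{poly}(d)$-time algorithm that is given $P\in K[x_1,\dots,x_k]$ with individual degrees below $d$, and makes at most $k^2$ requests, each on $O(\log d)$ bits. If all of them are answered and $d$ is sufficiently large, it outputs a formula for $P$ of size at most $d^5$. If the answers have depth at most $\Delta$, the output has depth at most $\Delta+4$.*

*Proof.* Fix $d$ elements of $K$, and label them with distinct strings of $\lceil\log d\rceil$ bits. For a set $I$ of labelled elements, let $\bar u_I(x)$ be the tuple of polynomials of degree below $|I|$ that maps each element of $I$ to its label. Also fix a set $\Gamma\subseteq K$ of size $O(\log d)$ whose subset sums cover $K$.

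A *piece* is a polynomial $f$ together with bounds $n_1,\dots,n_k\in\{1,\dots,d\}$ such that $\deg_{x_i}f<n_i$. The first round has the single piece $P$, with all bounds equal to $d$. For each piece, set
$$b_i=\lceil n_i/w^2\rceil,\qquad e_i=w(b_i-1)<n_i/w.$$
Let $H_i$ consist of the first $n_i-e_i$ labelled elements. Partition $H_i$ into at most $w^2$ nonempty blocks of size at most $b_i$. This cuts the grid $H_1\times\dots\times H_k$ into at most $w^{2k}$ boxes. For a box $B=I_1\times\dots\times I_k$, let
$$W_B(\bar x)=\prod_{i=1}^kZ_{H_i\setminus I_i}(x_i).$$
This polynomial is nonzero at every point of $B$ and zero on the rest of the grid.

For each grid point $\bar a$, with $B$ the box that contains it, choose bits $T(f,\gamma,\bar a)$ such that
$$f(\bar a)/W_B(\bar a)=\sum_{\gamma\in\Gamma}\gamma\,T(f,\gamma,\bar a).$$
Here $f$ and $\gamma$ are given to $T$ by their indices and $\bar a$ by its labels, and $T$ is zero on unused inputs. The round makes the single request $T$, which covers all of its pieces. Given an answer $\Psi$, put
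$$g_f=\sum_{B=I_1\times\dots\times I_k}W_B\sum_{\gamma\in\Gamma}\gamma\,\Psi\big(f,\gamma,\bar u_{I_1}(x_1),\dots,\bar u_{I_k}(x_k)\big).$$
Then $g_f=f$ on the grid. Since $\Psi$ has degree at most $w$,
$$\deg_{x_i}g_f\le(n_i-e_i-1)+w(b_i-1)=n_i-1.$$

Divide $f-g_f$ by $Z_{H_1}(x_1)$, divide the remainder by $Z_{H_2}(x_2)$, and so on. The last remainder vanishes on the grid and has degree below $|H_i|$ in each $x_i$, so it is zero. We obtain
$$f=g_f+\sum_{i=1}^kZ_{H_i}(x_i)\,f_i,$$
where $f_i$ satisfies the bounds of $f$ with $n_i$ replaced by $e_i$. If $e_i=0$ then $f_i=0$. The other $f_i$ are pieces of the next round.

A bound that has been replaced $k$ times would be below $d/w^k\le1$. Hence there are at most $k(k-1)+1\le k^2$ rounds and $O(1)$ pieces in total. All the polynomials involved have individual degrees at most $d$, so the running time is $\mathrm{poly}(d)$.

Expanding the recursion writes $P$ as a sum of $O(w^{2k}\log d)=O(d^2\log d)$ terms. Each term is a product of a constant, $O(1)$ univariate polynomials, and one answer $\Psi$ with univariate polynomials at its leaves. Write each univariate polynomial as a sum of monomials, which has size $O(d^2)$ and depth 2. The total size is $O(wd^4\log d)\le d^5$, and the depth is at most $\Delta+4$. $\square$

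*Proof of Theorem 3.* For each item, we assume that it fails and show that all requests on $P_d$ can be answered for every large $d$. By Lemma 4.1, this contradicts the hypothesis.

*Item 1.* Suppose that every language in $\mathsf{P}$ has formulas of size $O(n^c)$, where $c\ge1$ is an integer. Put
$$\alpha_j=\frac{(2c)^{j-1-k^2}}{k}\qquad(1\le j\le k^2+1).$$
Define a language $L$ on padded tuples $(d,j,\Phi_1,\dots,\Phi_{j-1},\bar y)$. A tuple is in $L$ if the following all hold:

- its padded length is at least $d^{\alpha_1}$;
- $\tilde\Phi_1,\dots,\tilde\Phi_{j-1}$ answer the first $j-1$ requests on $P_d$;
- the $j$-th requested table has value $1$ at $\bar y$.

Because $\alpha_1$ is a positive constant, $L\in\mathsf{P}$.

We claim that the $j$-th request has a Boolean formula $\Phi_j$ of size $O(d^{\alpha_{j+1}/2})$. By induction, the earlier formulas can be described in $O(d^{\alpha_j/2}\log d)$ bits. So the tuple can be padded to length $\lceil d^{\alpha_j}\rceil$. Take the formula for $L$ at that length and hard-wire everything except $\bar y$. The result has size $O(d^{c\alpha_j})=O(d^{\alpha_{j+1}/2})$, as claimed. This is $O(d^{1/(2k)})$, so $\tilde\Phi_j$ has size at most $w$ for large $d$, and the induction continues.

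For the consequence about $\mathsf{EXP}$, consider the language of pairs $(M,x)$ such that $M$ accepts $x$ within $2^{|x|}$ steps. It is in $\mathsf{EXP}$, and on long inputs every language in $\mathsf{P}$ is a restriction of it. If it were in $\mathsf{NC}^1$, one exponent $c$ would work for all of $\mathsf{P}$.

*Item 2.* Run the algorithm on $P_d$. Answer each request by arithmetizing the lexicographically first Boolean formula of size at most $w/10$ for it, and stop if there is none. With an $\mathsf{NP}$ oracle this takes time $\mathrm{poly}(d)$.

Let $L$ contain $(d,j,\bar y)$ if the $j$-th request is reached and has value $1$ at $\bar y$. The inputs have length $n=\Theta(\log d)$, so $L\in\mathsf{E}^{\mathsf{NP}}$. If item 2 fails, then for every $\varepsilon>0$ and all large $n$, $L$ has formulas of size at most $2^{\varepsilon n}$. For small enough $\varepsilon$ this is at most $w/10$. Hence every request that is reached is answered. $\square$

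### 4.2 Hard Polynomials from Learners

The next lemma is the diagonalization of [Vol15], carried out in few variables. Its PIT case is due to [HS80, Agr05].

**Lemma 4.2.** *Suppose that, in characteristic $p$, a class $\mathcal{C}$ of formulas is exactly learnable or has a deterministic polynomial-time black-box PIT algorithm. Then for some $k\geq2$ there are polynomials $P_d\in K_d[x_1,\dots,x_k]$, with individual degrees below $d$ and computable in time $\mathrm{poly}(d)$, that have no formula of size at most $d^5$ in $\mathcal{C}$ for any large $d$.*

*Proof.* With $s=d^5$ and $k\le d$, the given algorithm takes at most $d^a$ steps, where $a$ does not depend on $k$. Fix $k>\max(a,1)$ and regard the $d^k$ coefficients of $P_d$ as unknowns.

The value of $P_d$ at a point over a degree-$e$ extension of $K$ consists of $e$ linear forms over $K$ in these unknowns. Specifying such a point takes at least $e$ steps. In the PIT case, vanishing on all the output points therefore imposes fewer than $d^k$ homogeneous equations. Any nonzero solution is as required.

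In the learning case, simulate the learner for at most $d^a$ steps while maintaining a consistent linear system.

- For a membership query, consider its linear forms in turn. If the system determines a form, use that value. Otherwise add the equation that sets the form to zero.
- For an equivalence query or a final hypothesis $h$, find $\bar a\in K^k$ at which the value of $P_d$ is not determined. Such a point exists because there are fewer than $d^k$ equations, while the values on $K^k$ determine $P_d$. Set $P_d(\bar a)$ to an element of $\{0,1\}$ different from $h(\bar a)$, and return $\bar a$.

Let $P_d$ be a solution of the final system. The simulation is a valid run of the learner on $P_d$ in which no hypothesis is correct. Hence $P_d$ has no formula of size at most $d^5$ in $\mathcal{C}$. $\square$

*Proof of Theorem 4.* The first statement follows from Lemma 4.2 and Theorem 3. For the second, suppose that $\mathsf{NEXP}\subseteq\mathsf{NC}^1$.

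We use a standard flattening. Let $\ell=\lceil\log^2d\rceil$. A Boolean formula of size $\ell^c$ can be efficiently balanced to depth $O(c\log\log d)$ [Spi71], with an absolute implied constant. Cut it into layers of height $\lfloor\frac12\log\log d\rfloor$. Each part has at most $\sqrt{\log d}$ inputs, and we replace it by its multilinear polynomial, written as a sum of monomials. The resulting arithmetic formula has size $d^{o(1)}$. Its depth is at most a constant $\Delta_c$ that depends only on $c$.

Now define a single compression procedure. Its input $z$ encodes a program $\Pi$ and numbers $k,d$, padded to length $\ell$. It runs $\Pi$ to obtain $P_d$, and then runs the algorithm of Lemma 4.1, flattening each Boolean answer before using it. It halts early if $z$ is malformed, if a flattened answer has size above $w$, or after $2^{|z|}$ steps.

Lemma 2.4 gives a constant $c$ that does not depend on $\Pi$ or $k$. Only now take $\Pi$ and $k$ from Lemma 4.2, applied to formulas of depth $\Delta_c+4$. For large $d$, the complete run does not halt early, since $d^{o(1)}\le w$ and $\mathrm{poly}(d)<2^\ell$. It therefore outputs a formula for $P_d$ of depth at most $\Delta_c+4$ and size at most $d^5$. This is a contradiction. $\square$

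## 5 From Proof Complexity and Identity Testing to Boolean Lower Bounds

In both proofs below, unsatisfiability is expressed as a single divisibility statement, and Theorem 1 supplies a small circuit for the quotient.

### 5.1 The Ideal Proof System

*Proof of Theorem 5.* Suppose that $\mathsf{NEXP}\subseteq\mathsf{NC}^1$. Let $\varphi$ be an unsatisfiable CNF in $n$ variables, with clause polynomials $c_1,\dots,c_r$. Call a circuit *small* if its size is $\mathrm{poly}(|\varphi|)$. It suffices to write $1$ as a combination of the axioms whose cofactors have small circuits.

Let $\psi=\prod_j(1-c_j)$, which vanishes on $\{0,1\}^n$. We have
$$1=\psi+\sum_jc_j\prod_{i<j}(1-c_i),$$
so it remains to express $\psi$ using the Boolean axioms.

We first work over $K=\mathbb{F}_{p^n}$. Write $F\approx G$ if $F-G=\sum_ig_i\cdot(x_i^2-x_i)$, where the $g_i$ have small circuits. We use two rules.

- For $1\le e\le p^n$, we have $x_i^e\approx x_i$. The cofactor is a geometric sum, which can be computed by repeated doubling.
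- If $F_i\approx G_i$ for all $i$, and $C$ and all the $F_i,G_i$ have small circuits, then $C(\bar F)\approx C(\bar G)$. This is proved gate by gate, using $FF'-GG'=(F-G)F'+G(F'-G')$ at products. Each gate of $C$ adds $O(n)$ gates.

Fix a basis $\theta_1=1,\theta_2,\dots,\theta_n$ of $K$ over $\mathbb{F}_p$. The $i$-th coordinate function on $K$ is $\mathbb{F}_p$-linear, so it is given by a polynomial $L_i(X)=\sum_{j<n}\lambda_{ij}X^{p^j}$. Each $L_i^{p-1}$ takes values in $\{0,1\}$ on $K$. Therefore
$$\psi\big(L_1(X)^{p-1},\dots,L_n(X)^{p-1}\big)=(X^{p^n}-X)\,Q(X)$$
for some $Q\in K[X]$. The $n$ coordinates of $Q$ form an explicit family in $\mathbb{F}_p[X]$, indexed by $(\varphi,i)$; we define it to be zero for satisfiable $\varphi$. By Theorem 1, $Q$ has a small circuit.

Put $\xi=\sum_l\theta_lx_l$. By the first rule,
$$L_i(\xi)=\sum_{j,l}\lambda_{ij}\theta_l^{p^j}x_l^{p^j}\approx\sum_lL_i(\theta_l)x_l=x_i,\qquad\xi^{p^n}-\xi=\sum_l\theta_l(x_l^{p^n}-x_l)\approx0.$$
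By the second rule,
$$\psi(\bar x)\approx\psi(x_1^{p-1},\dots,x_n^{p-1})\approx\psi\big(L_1(\xi)^{p-1},\dots,L_n(\xi)^{p-1}\big)=(\xi^{p^n}-\xi)\,Q(\xi)\approx0.$$

Finally, simulate the circuits for the cofactors over $\mathbb{F}_p$, coordinate by coordinate. This multiplies the size by $\mathrm{poly}(n)$. Since $\psi$ and the axioms have coefficients in $\mathbb{F}_p$, the $\theta_1$-coordinates are valid cofactors. $\square$

### 5.2 Identity Testing

*Proof of Theorem 6.* Suppose that PIT is in $\mathsf{NSUBEXP}$ and that $\mathsf{NEXP}\subseteq\mathsf{NC}^1$. We first show that $\mathsf{coNP}\subseteq\mathsf{NSUBEXP}$. Over $\mathbb{F}_p$, guess the refutation constructed in Section 5.1 and test its two identities.

Over $\mathbb{Z}$, let $\varphi$ be a CNF with $n$ variables and $r$ clauses of three literals each. Let $q_1<\dots<q_n$ be the first $n$ primes, and put
$$M=q_1\cdots q_n,\qquad b_i(X)=\sum_{j=0}^{q_i-1}X^{jM/q_i}.$$
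An $M$-th root of unity $\omega$ defines the assignment in which $x_i$ is true iff $\omega^{M/q_i}=1$. Every assignment arises in this way. Moreover, $b_i(\omega)=q_i$ if $x_i$ is true, and $b_i(\omega)=0$ otherwise.

Associate the polynomial $q_i-b_i$ with the literal $x_i$, and $b_i$ with $\neg x_i$. To a clause on $x_i,x_j,x_l$, associate $q_iq_jq_l$ minus the product of its three literal polynomials. This vanishes at $\omega$ exactly when the clause is false.

Let $F$ be the product of these polynomials over all clauses. It has an efficiently constructible circuit of size $\mathrm{poly}(|\varphi|)$, and $\|F\|\le N$, where $N=(9q_n^3)^r$. The formula $\varphi$ is unsatisfiable iff $X^M-1$ divides $F$.

Let $B=2N+2$, and let $\rho$ be the remainder of $F$ modulo $X^M-1$. Then $\|\rho\|\le N$, so $\rho\ne0$ implies $0<|\rho(B)|<B^M-1$. Hence $\varphi$ is unsatisfiable iff
$$F(B)=(B^M-1)\,Q\qquad\text{for some integer }Q.$$
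Since $M=2^{O(n\log n)}$, the integers $\lfloor F(B)/(B^M-1)\rfloor$ form an explicit family indexed by $\varphi$. By Theorem 1 they have circuits of size $\mathrm{poly}(|\varphi|)$. Guessing a circuit for $Q$ and testing the identity puts $\mathsf{coNP}$ in $\mathsf{NSUBEXP}$.

In both cases it follows that $\Sigma_2^{\mathsf P}\subseteq\mathsf{NSUBEXP}$. By [IKW02], $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ implies $\mathsf{NEXP}=\mathsf{MA}\subseteq\Sigma_2^{\mathsf P}$. Thus $\mathsf{NEXP}\subseteq\mathsf{NSUBEXP}$, contradicting the nondeterministic time hierarchy theorem. $\square$

## 6 Discussion & Open Questions

Our results are implications, and they give no unconditional Boolean lower bound. In particular, they do not apply to the permanent. The number of boxes in Lemma 4.1 is exponential in the number of variables, so the construction saves nothing for multilinear polynomials. Is there a Boolean consequence of hardness in that setting?

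The Boolean conclusions concern formulas because the number of steps in Algorithm 1 grows with the degree of the arithmetization. For general Boolean circuits this degree can be exponential. Does the hardness of $n!$ imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$?

Finally, Theorem 4 is stated for deterministic learners in positive characteristic. Over $\mathbb{Q}$, the diagonalization may produce coefficients that are too long for the decomposition. Does an exact learner over $\mathbb{Q}$ also give fixed-polynomial formula lower bounds for $\mathsf{P}$?

## References

[ADGS26] A. Aravind, A. Dewan, N. Gupta, and C. Saha. On the hardness of the Nisan-Wigderson polynomial and of Andreev's problem. arXiv:2612.31954, 2026.

[Agr05] M. Agrawal. Proving lower bounds via pseudo-random generators. In *FSTTCS*, 2005.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

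[BFLS91] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *STOC*, 1991.

[Bür00] P. Bürgisser. Cook's versus Valiant's hypothesis. *Theoretical Computer Science*, 235(1), 2000.

[Bür09] P. Bürgisser. On defining integers and proving arithmetic circuit lower bounds. *Computational Complexity*, 18(1), 2009.

[CGGM26] N. Chukhin, K. Gajulapalli, A. Golovnev, and I. Mihajlin. A little derandomization goes a long way: Unconditional circuit lower bounds using low-degree PIT. arXiv:2611.07972, 2026.

[FK09] L. Fortnow and A. Klivans. Efficient learning algorithms yield circuit lower bounds. *J. Comput. Syst. Sci.*, 75(1), 2009.

[FKS16] M. Forbes, M. Kumar, and R. Saptharishi. Functional lower bounds for arithmetic circuits and connections to Boolean circuit complexity. In *CCC*, 2016.

[GP18] J. Grochow and T. Pitassi. Circuit complexity, proof complexity, and polynomial identity testing: The Ideal Proof System. *J. ACM*, 65(6), 2018.

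[Hås98] J. Håstad. The shrinkage exponent of de Morgan formulas is 2. *SIAM J. Comput.*, 27(1), 1998.

[HS80] J. Heintz and C. P. Schnorr. Testing polynomials which are easy to compute. In *STOC*, 1980.

[IKW02] R. Impagliazzo, V. Kabanets, and A. Wigderson. In search of an easy witness: Exponential time vs. probabilistic polynomial time. *J. Comput. Syst. Sci.*, 65(4), 2002.

[KI04] V. Kabanets and R. Impagliazzo. Derandomizing polynomial identity tests means proving circuit lower bounds. *Computational Complexity*, 13, 2004.

[KKO13] A. Klivans, P. Kothari, and I. Oliveira. Constructing hard functions using learning algorithms. In *CCC*, 2013.

[Koi04] P. Koiran. Valiant's model and the cost of computing integers. *Computational Complexity*, 13, 2004.

[Kor21] O. Korten. The hardest explicit construction. In *FOCS*, 2021.

[Pla84] D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 31, 1984.

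[Spi71] P. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *4th Hawaii International Conference on System Sciences*, 1971.

[SS95] M. Shub and S. Smale. On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". *Duke Math. J.*, 81(1), 1995.

[Vol15] I. Volkovich. A guide to learning arithmetic circuits. *ECCC*, Report No. 115, 2015.

[Wil13] R. Williams. Improving exhaustive search implies superpolynomial lower bounds. *SIAM J. Comput.*, 42(3), 2013.

[Wil16] R. Williams. Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. In *CCC*, 2016.
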